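# A Spectral Criterion for Monotone Feasibility in Discretized Time-Optimal Control with Application to Rest-to-Rest Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for time-optimal control fix the number $N$ of intervals and vary their length $T/N$. In continuous time, a rest-to-rest motion that is possible in time $T$ is possible in any longer time, because the system can wait. A grid that stretches with $T$ does not allow this argument. We determine when the conclusion survives for linear single-input systems. For every $N$ not smaller than the state dimension, it holds under all input bounds if and only if the spectrum is real. If aliased step sizes are excluded, it holds under all time-invariant polyhedral input constraints if and only if a trace condition is met. For stable systems, the condition is that $\operatorname{tr}e^{At}$ is nonincreasing. Under this condition and mild regularity assumptions, every KKT point of the nonconvex discretized problem is globally optimal. For positioning axes, one linear program bounds the suboptimality of any feasible iterate. In contrast, a linearized overhead crane has a spurious local minimum on arbitrarily fine grids.

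## I. Introduction

We study the Time-Optimal Control Problem (TOCP) for which Kiessling et al. [1] designed Feasible Sequential Linear Programming (FSLP):

$$
\begin{aligned}
\min_{x,\,u,\,s,\,T>0}\quad & T+\mu_0^\top s_0+\mu_N^\top s_N\\
\text{s.t.}\quad & -s_0\le x_0-\bar x_0\le s_0,\qquad -s_N\le x_N-\bar x_N\le s_N,\\
& x_{k+1}=f(x_k,u_k,T/N),\qquad k=0,\dots,N-1,\\
& \text{limits on inputs and states.}
\end{aligned}\tag{1}
$$

Here, $\bar x_0$ and $\bar x_N$ are points of rest, $f$ integrates the dynamics over one step of size $h=T/N$, and $\mu_0,\mu_N>0$ penalize the slacks. Let $\mathcal T$ be the set of horizons $T$ for which (1) is feasible with zero slack. We call $\mathcal T$ *upward closed* if $T\in\mathcal T$ implies $[T,\infty)\subset\mathcal T$.

FSLP and its successors [3], [4] shorten $T$ while staying in or near the feasible set, and they can be stopped early. If $\mathcal T$ has a gap, its upper end is a local minimum at which such a method can stop. This leads to our question: *for fixed $N$, can more time make a rest-to-rest motion impossible?*

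The answer is known to be no in two situations. If $h$ is fixed and $N$ varies, one can append intervals of rest, which justifies a search over $N$ as in [5]. For chains of integrators, one can rescale time, which yields quasiconvex formulations [6]. Neither argument applies to (1) if the system has a nonzero eigenvalue. A related difficulty was observed in [7]: grids of different step size are not nested, so recursive feasibility is lost. We are not aware of an earlier criterion for general linear dynamics.

We construct a *stretching map* that turns a feasible input into one for any longer horizon, with the same number of intervals. The new input is a combination of infinitely many shifted copies of the old one, whose tails cancel exactly. Under a spectral condition the weights are nonnegative, so convex limits are preserved. We prove that this condition is also necessary.

Several ingredients are classical. Describing rest-to-rest inputs by zeros at the system poles is the basis of input shaping [8], [9]. The exceptional step sizes are those of Kalman, Ho and Narendra [10]. Proving positivity of a rational function through its logarithm is an idea from [11], [12].

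Section II introduces the stretching map and its consequences for optimization. Section III proves the converse results. Section IV gives examples, including the crane of [1], and Section V concludes.

## II. Stretching a Feasible Trajectory

In this section, we parametrize all rest-to-rest inputs and define the stretching map. We then use it to study KKT points and early termination.

### A. Notation & Preliminaries

Let $f$ be the exact zero-order-hold discretization of the controllable system

$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R .$$

The points $\bar x_0\ne\bar x_N$ are equilibria for the inputs $\bar u_-$ and $\bar u_+$. Trajectories are extended by rest, so $u_k=\bar u_-$ for $k<0$ and $u_k=\bar u_+$ for $k\ge N$. Sums and products over eigenvalues $\lambda$ of $A$ count algebraic multiplicity.

Let $r$ be the multiplicity of the eigenvalue $0$. In suitable coordinates, the system splits into a controllable pair $(A_1,b_1)$ with $A_1$ invertible and an integrator chain $\xi^{(r)}=u$. For a crane, $\xi$ is the cart position. If $r=0$, we set $\xi:=u$. If $r\ge1$, then $\bar u_\pm=0$. In both cases, let $d\neq0$ be the change of $\xi$ between the two points of rest.

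The limits in (1) are

$$
(u_k,\dots,u_{k+L-1})\in\mathbb U,\qquad \xi^{(i)}(kh)\in\mathbb X_i\quad(0\le i<r),\qquad k\in\mathbb Z, \tag{2}
$$

with a convex polytope $\mathbb U\subset\mathbb R^L$ and closed, possibly unbounded intervals $\mathbb X_i$. Only finitely many of these constraints are distinct. The choice $L=1$ gives plain input bounds, while $L>1$ also allows limits on input increments or moving averages. The intervals limit position, velocity, and so on.

A step size $h$, and the horizon $Nh$, are called *regular* if $\lambda\mapsto e^{\lambda h}$ is injective on $\operatorname{spec}(A)\cup\{0\}$. The other, aliased step sizes form a discrete set. Every $h$ below the Nyquist limit, i.e., with $h\max|\operatorname{Im}\lambda|<\pi$, is regular. We define

$$
a(z):=\sum_{k=0}^N a_kz^k,\quad a_k:=u_k-u_{k-1},\qquad
q_h(z):=\prod_{\lambda\ne0}(1-e^{\lambda h}z),
$$

and $p_h:=q_h/q_h(1)$ whenever $q_h(1)\ne0$. Inputs correspond bijectively to real polynomials $a$ of degree at most $N$ with $a(1)=\bar u_+-\bar u_-$.

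**Lemma 1 (Rest-to-rest inputs, cf. [8], [9]).** *An input steers $\bar x_0$ to $\bar x_N$ if and only if $\alpha(s):=a(e^{-sh})$ vanishes at each nonzero eigenvalue at least to its multiplicity and $\alpha(s)=ds^r+O(s^{r+1})$ as $s\to0$. For regular $h$, this is equivalent to*

$$
a(z)=h^{-r}(1-z)^r\,p_h(z)\,\beta(z),\qquad \deg\beta\le N-n,\quad \beta(1)=d, \tag{3}
$$

*with a real polynomial $\beta$. The form (3) is sufficient whenever $q_h(1)\neq0$.*

*Proof.* In the invertible part, $A_1x+b_1u$ vanishes before time $0$, evolves with $e^{A_1t}$ between the nodes, and jumps by $b_1a_k$ at time $kh$. This part reaches its target if and only if the value after the last jump, $e^{A_1T}\alpha(A_1)b_1$, is zero. Since $b_1$ is a cyclic vector, this is the stated vanishing condition.

For $r\ge1$, we have

$$e^{sT}\alpha(s)/s=\int_0^Te^{s(T-t)}u(t)\,\mathrm dt .$$

For $j<r$, the coefficient of $s^j$ on the right is the change of $\xi^{(r-1-j)}$. This gives the expansion at $s=0$. For $r=0$, the expansion is the identity $a(1)=d$.

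Finally, $s\mapsto e^{-sh}$ preserves orders of zeros, and $(1-e^{-sh})/h=s+O(s^2)$. Hence (3) implies both conditions. For regular $h$, distinct eigenvalues prescribe zeros of $a$ at distinct points, which gives the converse. ∎

### B. Description of the stretching map

Let $u$ be a feasible input with regular step size $h$, and let $\tilde h>h$. We compute $\beta$ from (3) and define the stretched input $\tilde u$ by

$$
\tilde a(z):=\tilde h^{-r}(1-z)^r\,p_{\tilde h}(z)\,\beta(z). \tag{4}
$$

This takes one polynomial division and one multiplication. By Lemma 1, $\tilde u$ performs the same motion in $N$ steps of size $\tilde h$. Whether it respects the limits depends on the traces

$$
\kappa_{\rm s}(t):=\sum_{\operatorname{Re}\lambda<0}e^{\lambda t},\qquad
\kappa_{\rm u}(t):=\sum_{\operatorname{Re}\lambda>0}e^{-\lambda t}.
$$

**Lemma 2 (Averaging formula).** *Let $A$ have no nonzero eigenvalue on the imaginary axis. Set $\gamma:=h/\tilde h$ and, for $j\ge1$,*

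$$
c_j:=-\int_h^{\tilde h}\dot\kappa_{\rm s}(j\tau)\,\mathrm d\tau,\qquad
c_{-j}:=-\int_h^{\tilde h}\dot\kappa_{\rm u}(j\tau)\,\mathrm d\tau .
$$

*Then, on $|z|=1$,*

$$
\frac{p_{\tilde h}(z)}{p_h(z)}=\exp\Big(\sum_{j\ne0}c_j(z^j-1)\Big)=:\sum_{j\in\mathbb Z}m_jz^j, \tag{5}
$$

*where $\sum_j|m_j|<\infty$ and $\sum_jm_j=1$. With $\xi^{(r)}(kh):=u_k$, the stretched trajectory satisfies*

$$
\tilde\xi^{(i)}(k\tilde h)=\gamma^i\sum_{j\in\mathbb Z}m_j\,\xi^{(i)}\big((k-j)h\big),\qquad 0\le i\le r,\quad k\in\mathbb Z. \tag{6}
$$

*Proof.* Let $\zeta=e^{\lambda h}$. On the unit circle,

$$
\frac{1-\zeta z}{1-\zeta}=
\begin{cases}
\exp\big(-\sum_{j\ge1}\zeta^j(z^j-1)/j\big),&|\zeta|<1,\\[2pt]
z\exp\big(-\sum_{j\ge1}\zeta^{-j}(z^{-j}-1)/j\big),&|\zeta|>1.
\end{cases}
$$

We multiply over the nonzero eigenvalues and form the quotient $p_{\tilde h}/p_h$. The factors $z$ cancel. The coefficient of $z^j-1$ in the exponent is $(\kappa_{\rm s}(jh)-\kappa_{\rm s}(j\tilde h))/j=c_j$, and likewise for negative powers. The $c_j$ decay exponentially, so $m$ is absolutely summable. Setting $z=1$ gives $\sum_jm_j=1$.

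By (3)–(5), $\tilde a_k=\gamma^r\sum_jm_ja_{k-j}$ for all $k\in\mathbb Z$. Summing over all indices up to $k$ and using $\gamma^r\bar u_-=\bar u_-$ yields (6) for $i=r$.

If $r\ge1$, it follows that $\tilde\xi(t)-\sum_jm_j\xi(\gamma t-jh)$ has vanishing $r$-th derivative. This polynomial tends to zero as $t\to-\infty$, so it is zero. Differentiation gives the remaining cases of (6). ∎

**Assumption 1 (Monotone traces).** The matrix $A$ has no nonzero eigenvalue on the imaginary axis, and $\kappa_{\rm s}$ and $\kappa_{\rm u}$ are nonincreasing on $(0,\infty)$.

Every matrix with real spectrum satisfies this assumption, whether it is stable or not.

**Theorem 1 (Monotone feasibility).** *Let Assumption 1 hold. For every $N$ and all limits (2), if $T\in\mathcal T$ is regular, then $[T,\infty)\subset\mathcal T$. In particular, $\mathcal T$ is upward closed if $A$ has real spectrum.*

*Proof.* All $c_j$ are nonnegative. Expanding the exponential in (5) shows that $m$ is a probability distribution, namely a compound Poisson distribution. By (6), each constrained quantity of the stretched trajectory is $\gamma^i$ times an average of feasible values, and the average lies in the same closed convex set. For $i\ge1$, this set contains the rest value $0$, so multiplication by $\gamma^i<1$ preserves it. ∎

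The result extends to several decoupled axes with a common horizon, since intersections of upward closed sets are upward closed.

For Hurwitz $A$, Assumption 1 has a probabilistic meaning. Frullani's integral gives

$$
\frac{\det(-A)}{\det(sI-A)}=\exp\int_0^\infty(e^{-st}-1)\,\frac{\operatorname{tr}e^{At}}{t}\,\mathrm dt .
$$

Self-decomposable laws on the half-line are those with a Lévy density $\kappa(t)/t$ for a nonincreasing $\kappa$ [13, §15]. Thus, the assumption says that the impulse response of this all-pole filter is a self-decomposable probability density. This interpretation is not used below.

### C. Global optimality of KKT points

Theorem 1 excludes gaps in $\mathcal T$, but a solver could still stop at a stationary point inside $\mathcal T$. We now exclude this as well.

**Assumption 2.** The constant trajectories at $\bar x_0$ and $\bar x_N$ satisfy all inequalities defining (2) strictly. If $A$ is nilpotent, then $\mathbb X_0=\mathbb R$.

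By the *zero-slack problem*, we mean (1) with the boundary conditions $x_0=\bar x_0$ and $x_N=\bar x_N$. A Fritz John point is a feasible point that is a KKT point or violates the Mangasarian–Fromovitz Constraint Qualification (MFCQ).

**Theorem 2 (No spurious stationary points).** *Let Assumptions 1 and 2 hold, let $\bar T\in\mathcal T$, and let all horizons in $(0,\bar T]$ be regular. Then $T^*:=\min\mathcal T$ exists, and:*

1. *In the zero-slack problem, MFCQ holds at every feasible point with $T\le\bar T$, and every KKT point with $T\le\bar T$ has $T=T^*$.*
2. *There is $\bar\mu$ such that, if all penalty parameters exceed $\bar\mu$, every Fritz John point of (1) with objective value at most $\bar T$ has zero slack and $T=T^*$.*

*For real spectrum, $\bar T$ can be arbitrarily large.*

*Proof.* The inputs are bounded and $\bar x_0\neq\bar x_N$, so $\mathcal T$ is closed and bounded away from zero. Hence $T^*$ exists.

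Let $(x,u,T)$ be feasible with $T\le\bar T$. By (3), $N\ge n$, and the inputs that reach $\bar x_N$ form an affine space of dimension $N-n$. Therefore, the Jacobian of the equality constraints with respect to $(x,u)$ has full row rank.

Each inequality in (2) belongs to a family $\ell_k\le\bar\ell$, $k\in\mathbb Z$. By (6), stretching maps it to $\tilde\ell_k=\gamma^i\sum_jm_j\ell_{k-j}$ for some $i\in\{0,\dots,r\}$. If $\ell_k=\bar\ell$, then (5) gives

$$
\frac{\mathrm d\tilde\ell_k}{\mathrm d\tilde h}\Big|_{\tilde h=h}
=-\frac{i\,\bar\ell}{h}
+\sum_{j\ge1}\dot\kappa_{\rm s}(jh)(\bar\ell-\ell_{k-j})
+\sum_{j\ge1}\dot\kappa_{\rm u}(jh)(\bar\ell-\ell_{k+j}).
$$

All terms of both sums are nonpositive. If $i\ge1$, then $\bar\ell>0$ by Assumption 2, so the derivative is negative.

If $i=0$, then $A$ has a nonzero eigenvalue. One of the sequences $\dot\kappa_{\rm s}(jh)$, $\dot\kappa_{\rm u}(jh)$ is then a nontrivial combination of distinct geometric sequences, so it is nonzero for infinitely many $j$. For large $j$, the values $\ell_{k\pm j}$ are rest values and lie strictly below $\bar\ell$. The derivative is again negative. The stretched trajectories satisfy all equality constraints, so their tangent verifies MFCQ.

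Now let $T>T^*$, and stretch an optimal trajectory to the horizon $T$. The result $(x^\circ,u^\circ)$ satisfies all inequalities strictly. For $i\ge1$, this follows from $\gamma^i\bar\ell<\bar\ell$. For $i=0$, one trace is nonconstant and analytic, hence strictly decreasing. Thus some $c_j$ is positive, $m$ has unbounded support, and every average gives positive weight to a rest value.

The direction $(x^\circ-x,u^\circ-u,0)$ therefore satisfies the linearized equalities and strictly decreases all active inequalities. By the rank property, there is also a direction with $T$-component $-1$ that satisfies the linearized equalities. Adding a large multiple of the first direction to the second gives a linearized feasible descent direction. Hence $(x,u,T)$ is not a KKT point, which proves statement 1.

For statement 2, consider a Fritz John point of (1) with objective multiplier $\vartheta_0\ge0$. Let $\vartheta$ collect the multipliers of the dynamics and the limits, together with the difference of the two multipliers belonging to each slack component. Stationarity in a slack component says that its two multipliers sum to $\vartheta_0$ times its penalty parameter.

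If $\vartheta_0=0$, both vanish, so $\vartheta\ne0$. If a slack component is positive, at most one of its two constraints is active. In either case,

$$\vartheta\neq0,\qquad \vartheta_0\le\|\vartheta\|/\mu_{\min},$$

where $\mu_{\min}$ is the smallest penalty parameter.

Suppose that one of these cases occurs, with objective value at most $\bar T$, along a sequence with $\mu_{\min}\to\infty$. The slacks tend to zero, and a subsequence converges to a zero-slack feasible point with $0<T\le\bar T$. A limit of $\vartheta/\|\vartheta\|$ is a nonzero multiplier at this point with objective multiplier zero. This contradicts MFCQ. For large penalties, the point is therefore a KKT point of the zero-slack problem, and statement 1 applies. ∎

The convergence theory of [2], on which [1] builds, concludes under its hypotheses that limit points are Fritz John points. In the setting of Theorem 2, any feasible descent method with this property that starts with objective value at most $\bar T$ can accumulate only at globally time-optimal trajectories.

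### D. Early termination

Next, we bound the time that is lost by stopping early. The bound also covers well-damped oscillations that violate Assumption 1.

Let $r\ge1$, $\mathbb X_0=\mathbb R$ and $d>0$, and let rest be feasible. Let $r_0\in\{1,\dots,r\}$ be the lowest order of a constrained derivative of $\xi$, where $\xi^{(r)}=u$. We denote by $D(T)$ the largest rest-to-rest distance that is feasible with horizon $T$. It is the value of one Linear Program (LP). The violation of Assumption 1 is measured by

$$
V:=\sup_{h>0}\ h\sum_{j\ge1}\big([\dot\kappa_{\rm s}(jh)]^++[\dot\kappa_{\rm u}(jh)]^+\big),
$$

where $[\cdot]^+$ is the positive part.

**Theorem 3 (One LP brackets the minimal time).** *Let $A$ have no nonzero eigenvalue on the imaginary axis. Suppose that $V=0$ or that the sets in (2) are symmetric about the origin, and set $\varrho:=r_0-2V$. Then $D(T)/T^{\varrho}$ is nondecreasing on the regular horizons. If $\varrho>0$ and $D(T)>0$, the minimal time lies between $T$ and*

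$$\hat T:=T\,\big(d/D(T)\big)^{1/\varrho},$$

*provided that all horizons up to $\max(T,\hat T)$ are regular.*

*Proof.* By Lemma 2, $\sum_j[-c_j]^+\le V\log(\tilde h/h)$. Hence

$$
\sum_j|m_j|\le\exp\Big(\sum_j(|c_j|-c_j)\Big)\le\gamma^{-2V}.
$$

We stretch a motion of distance $D(T)$ and multiply the new input by $\gamma^{-\varrho}$. For $i\ge r_0$, the weights in (6) then have absolute sum at most $\gamma^{i-\varrho-2V}\le1$. They are nonnegative if $V=0$. Under either hypothesis the limits are preserved, so $D(T/\gamma)\ge\gamma^{-\varrho}D(T)$.

Since motions can be scaled down, $T'\in\mathcal T$ if and only if $D(T')\ge d$. If $D(T)\ge d$, every feasible $T'\le T$ satisfies $d\le(T'/T)^\varrho D(T)$, i.e., $T'\ge\hat T$. If $D(T)<d$, no $T'\le T$ is feasible, whereas $D(\hat T)\ge d$. ∎

At a feasible iterate, $\hat T$ is a lower bound on the global optimum. At an infeasible horizon, the proof constructs a zero-slack starting point. For an integrator chain with input bounds only, $\hat T$ equals the minimal time.

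## III. Necessity of the Spectral Conditions

In this section, we show that both statements of Theorem 1 are sharp. The number $N\ge n$ and the distinct points of rest are arbitrary but fixed, and all $\mathbb X_i=\mathbb R$.

### A. Plain input bounds

**Theorem 4 (Real spectrum).** *The set $\mathcal T$ is upward closed for every compact interval $\mathbb U\subset\mathbb R$ if and only if $A$ has real spectrum.*

*Proof.* Sufficiency is part of Theorem 1. For necessity, let $\bar u:=(\bar u_-+\bar u_+)/2$ and $R(u):=\max_{k\in\mathbb Z}|u_k-\bar u|$. Let $G(h)$ be the minimum of $R$ over all inputs that perform the motion with step size $h$. It is finite for regular $h$. Upward closedness for all intervals centered at $\bar u$ implies that $G$ is nonincreasing, and hence finite everywhere.

Suppose that there is an eigenvalue $\lambda$ with $\omega:=\operatorname{Im}\lambda>0$, and set $h_0:=2\pi/\omega$. We choose regular $h_l\downarrow h_0$ and minimizing inputs for these step sizes. A subsequence converges to an input $u$ with $R(u)\le G(h_0)$.

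By (3), the polynomials of these inputs are $h_l^{-r}(1-z)^rq_{h_l}\beta_l$ with $q_{h_l}(1)\beta_l(1)=d$. Since $q_h(0)=1$, the quotients $\beta_l$ converge as well. Thus,

$$a=h_0^{-r}(1-z)^rq_{h_0}\beta_\infty,\qquad q_{h_0}(1)\beta_\infty(1)=d\ne0 .$$

In particular, the positive number $\zeta:=e^{\lambda h_0}=e^{\bar\lambda h_0}$ differs from $1$. Both $\lambda$ and $\bar\lambda$ contribute factors $1-\zeta z$ to $q_{h_0}$. Lemma 1 requires only the largest multiplicity among the contributing eigenvalues, so one factor can be removed. The input $\check u$ with polynomial

$$\check a(z):=\frac{1-\zeta}{1-\zeta z}\,a(z)$$

therefore performs the motion with step size $h_0$.

On the unit circle, the prefactor generates a geometric probability distribution. Its support is $\{0,1,\dots\}$ if $\zeta<1$ and $\{-1,-2,\dots\}$ if $\zeta>1$. As in Lemma 2, every $\check u_k$ is an average of values of $u$. It gives positive weight to $\bar u_-$ if $\zeta<1$ and to $\bar u_+$ if $\zeta>1$.

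We claim that $R(u)>|\bar u_\pm-\bar u|$. For $r\ge1$, this says that $u\ne0$, which follows from $d\neq0$. For $r=0$, all values of $u$ would otherwise lie between $\bar u_-$ and $\bar u_+$. The positive weight would then contradict $\check u_N=\bar u_+$ if $\zeta<1$, and $\check u_{-1}=\bar u_-$ if $\zeta>1$.

Since $\check u$ takes finitely many values, we obtain $G(h_0)\le R(\check u)<R(u)\le G(h_0)$, a contradiction. ∎

### B. Fine sampling

The preceding proof uses an aliased step size, which a user can avoid. The next result shows that a violation of Assumption 1 has an effect at arbitrarily small step sizes.

**Theorem 5 (Monotone traces).** *If Assumption 1 fails, then for every $h_{\max}>0$ there are regular step sizes $h<\tilde h<h_{\max}$, a length $L$, and a polytope $\mathbb U\subset\mathbb R^L$ such that $Nh\in\mathcal T$ and $N\tilde h\notin\mathcal T$. Consequently, Assumption 1 holds if and only if feasibility is monotone on the regular horizons for all limits (2).*

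*Proof.* We may assume $h_{\max}\max|\operatorname{Im}\lambda|<\pi$. Fix $h<\tilde h<h_{\max}$, and let $u$ be given by (3) with

$$\beta(z)=d\,\big((1+z)/2\big)^{N-n}.$$

Let $\mathbb U_L$ be the convex hull of the finitely many windows $(u_k,\dots,u_{k+L-1})$, $k\in\mathbb Z$. Then $Nh$ is feasible for every $\mathbb U_L$.

Suppose that $N\tilde h$ is also feasible for every $\mathbb U_L$. The corresponding sets of inputs are compact and nested, so they have a common element $\tilde u$. For each $K$, its window on $[-K,K]$ is a convex combination of windows of $u$. Taking differences gives probability weights $w^K$ with

$$\tilde a_k=\sum_jw_j^Ka_{k-j},\qquad |k|<K .$$

For fixed $k$, only the indices $k-N\le j\le k$ contribute. A pointwise subsequential limit $w$ of $w^K$ therefore satisfies this identity for all $k$, with $w_j\ge0$ and $\sum_jw_j\le1$. We write $w(z)=\sum_jw_jz^j$ and apply (3) to both inputs. This yields

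$$\gamma^rp_{\tilde h}(z)\tilde\beta(z)=w(z)\,p_h(z)\beta(z),\qquad |z|=1 .$$

Here, $|w(z)|\le1$ and $p_{\tilde h}(-1)\neq0$. Hence $\tilde\beta$ vanishes at $-1$ to order $N-n$. Its degree bound and $\tilde\beta(1)=d$ force $\tilde\beta=\beta$, so

$$
\gamma^rp_{\tilde h}(z)=w(z)\,p_h(z),\qquad |z|=1. \tag{7}
$$

It remains to choose $h$ and $\tilde h$ for which (7) is impossible.

If $A$ has nonzero imaginary eigenvalues, let $\mathrm i\omega$ be the one with the smallest $\omega>0$. Then $p_h$ vanishes at $e^{-\mathrm i\omega h}$. The zeros of $p_{\tilde h}$ on the unit circle have arguments of modulus at least $\omega\tilde h$, which contradicts (7).

Otherwise, Lemma 2 applies, and (7) implies $m_j\ge0$ for all $j$. Suppose that $\dot\kappa_{\rm s}(t_0)>0$ for some $t_0>0$. We choose $j$ with $h:=t_0/j<h_{\max}$ and let $\tilde h\downarrow h$. Since $\sum_l|c_l|=O(\tilde h-h)$, formula (5) gives

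$$m_j=-\dot\kappa_{\rm s}(t_0)(\tilde h-h)+O\big((\tilde h-h)^2\big),$$

which is negative for $\tilde h$ close to $h$. If $\dot\kappa_{\rm u}(t_0)>0$, the same argument applies to $m_{-j}$. The last statement follows together with Theorem 1. ∎

## IV. Examples

All examples in this section are verified analytically. We first illustrate the hypotheses and then turn to the crane.

### A. Illustrative examples

*1) Complex eigenvalues.* For the spectrum $\{-1,-3\pm\mathrm i\}$,

$$-\dot\kappa_{\rm s}(t)=e^{-t}+2e^{-3t}(3\cos t+\sin t).$$

This is positive on $[0,\pi/2]$, and afterwards because $2\sqrt{10}\,e^{-\pi}<1$. Hence Assumption 1 is strictly weaker than real spectrum. It fails for $\{-1,-1\pm\mathrm i\}$, where $\dot\kappa_{\rm s}(\pi)=e^{-\pi}$.

*2) A well-damped mode.* Let the spectrum be real except for one pair $-\sigma\pm\mathrm i\omega$ with $\sigma\ge\omega>0$, i.e., with damping ratio at least $1/\sqrt2$. The contribution of this pair to $\dot\kappa_{\rm s}(t)$ is $-2e^{-\sigma t}(\sigma\cos\omega t+\omega\sin\omega t)$. It is nonpositive for $\sigma t\le3\pi/4$ and never exceeds $2\sqrt2\,\sigma e^{-\sigma t}$.

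Let $t_1\ge h$ be the first node with $\sigma t_1>3\pi/4$. Comparison with an integral gives $\sigma h\sum_{jh\ge t_1}e^{-\sigma jh}\le(1+\sigma t_1)e^{-\sigma t_1}$. Therefore,

$$V\le2\sqrt2\,(1+3\pi/4)\,e^{-3\pi/4}<0.9 .$$

Theorem 3 thus applies with $\varrho>0.2$ to symmetric limits with $r_0\ge2$.

*3) Mixed state constraints.* Theorem 1 does not extend to arbitrary state polytopes. Consider the triple integrator with $N=3$, moving from $\xi=0$ to $\xi=1$. The only input is $h^{-3}(1,-2,1)$. At the two inner nodes, $3\xi-3\dot\xi+\ddot\xi$ equals

$$\frac{(h-1)(h-2)}{2h^2}\qquad\text{and}\qquad\frac{(h-1)(5h+2)}{2h^2}.$$

Requiring this expression to be nonnegative, together with $|u|\le2$, gives $\mathcal T=\{3\}\cup[6,\infty)$.

*4) Coupled inputs.* Theorem 1 also fails for two inputs, even with nilpotent dynamics and box bounds. Let $(J,e_4)$ be a chain of four integrators, and consider

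$$\dot\xi=u,\qquad \dot y=Jy+e_4u-e^{J}e_4v,\qquad u,v\in[0,1].$$

For $N\ge3$, we move from $(0,0)$ to $(d,0)$ with $d=1/(N-1)$. The terminal condition says that $u/d$ and $v/d$ are probability densities, that the mean of the second exceeds that of the first by $1$, and that their second and third central moments agree. For $h=1/(N-1)$ and $h=1/(N-2)$, two pulses of one interval each achieve this.

Now let $1/h=N-1-\varepsilon$ with $0<\varepsilon\le1/3$. Let $K\ge0$ be the interval index under $u/d$, and let $K'\ge0$ be the index under $v/d$ counted from the end. The condition on the means gives $\mathbb EK+\mathbb EK'=\varepsilon$. The third central moments of $K$ and $K'$ must sum to zero. However, with $\nu=\mathbb EK\le1/3$,

$$\mathbb E(K-\nu)^3\ge(1-3\nu)\,\mathbb EK^2+2\nu^3\ge2\nu^3,$$

and likewise for $K'$. The sum is positive, so $\mathcal T$ has a gap for every $N\ge3$.

### B. Rest-to-rest motion of a linearized crane

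We linearize the crane of [1] at a fixed rope length $l$ and omit the obstacle:

$$\ddot x_c=u,\qquad l\ddot\theta=u-g\theta,\qquad |\dot x_c|\le v_{\max},\quad |u|\le u_{\max}.$$

Let $\omega=\sqrt{g/l}$, and let $P=2\pi/\omega$ be the period of the pendulum. The velocity-limited problem in continuous time is studied in [14]. Assumption 1 fails, and here this is visible with plain bounds and far below the Nyquist limit.

**Theorem 6 (Spurious minimum of the crane).** *Let $N\ge4$, $d=v_{\max}P$ and $u_{\max}\ge(N-1)v_{\max}/P$. Then*

$$
\mathcal T\cap\Big(0,\frac{NP}{N-2}\Big]=\Big\{\frac{NP}{N-1},\ \frac{NP}{N-2}\Big\}.
$$

*Every feasible point with $T=NP/(N-2)$ is thus a local, nonglobal minimizer of the zero-slack problem.*

*Proof.* Let $M=N-1$, let $v_1,\dots,v_M$ be the inner node velocities divided by $v_{\max}$, and let $\delta=\omega h\le\pi$. By Lemma 1, the terminal conditions are

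$$
\sum_{k=1}^Mv_k=\frac{2\pi}{\delta},\qquad \sum_{k=1}^Mv_ke^{\mathrm ik\delta}=0. \tag{8}
$$

Since $v_k\le1$, we need $\delta\ge2\pi/M$. For $\delta=2\pi/M$, the choice $v=(1,\dots,1)$ solves (8). For $\delta=2\pi/(M-1)$, so does $v=(1,\dots,1,0)$. Both respect the acceleration bound.

For $\delta$ strictly between these values, set $\tau:=\pi-(M-1)\delta/2$, so that $0<\tau<\delta/2<\pi/2$. The angles $\varphi_k:=(k-\frac{M+1}2)\delta$ satisfy $|\varphi_k|\le\pi-\tau$. Hence $1+\cos\varphi_k/\cos\tau\ge0$. The second equation of (8) gives $\sum_kv_k\cos\varphi_k=0$, and therefore

$$
\begin{aligned}
\sum_kv_k&=\sum_kv_k\Big(1+\frac{\cos\varphi_k}{\cos\tau}\Big)
\le M+\frac{\sin(M\delta/2)}{\sin(\delta/2)\cos\tau}\\
&=M-1+\frac{\tan\tau}{\tan(\delta/2)}
<M-1+\frac{2\tau}{\delta}=\frac{2\pi}{\delta}.
\end{aligned}
$$

The strict inequality holds because the tangent is strictly convex on $[0,\pi/2)$. This contradicts the first equation of (8). ∎

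The values of [1] are $N=20$, $v_{\max}=0.4\,\mathrm{m/s}$ and $u_{\max}=5\,\mathrm{m/s^2}$. They satisfy the hypotheses for $P=1.625\,\mathrm s$, i.e., $l\approx0.656\,\mathrm m$ and $d=0.65\,\mathrm m$. The motion is then possible in about $1.711\,\mathrm s$ and in about $1.806\,\mathrm s$, but at no horizon in between.

A gap persists on a small interval of distances below $v_{\max}P$, since both motions can be scaled down and the last inequality is strict.

If the cart velocity is the input, the same proof applies with $M=N$ and without an acceleration bound. One fixed problem with minimal time $P$ then has the spurious local minimum $NP/(N-1)$ for every $N\ge3$.

## V. Conclusion

We characterized the linear single-input systems for which a longer horizon preserves feasibility of a discretized rest-to-rest motion. Over all step sizes, the criterion is real spectrum. Over regular step sizes and all time-invariant polyhedral input limits, it is monotonicity of the stable and unstable traces. The underlying stretching map also yields global optimality of KKT points and a certificate for early termination.

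The trace condition need not be necessary for a particular family of limits, as Theorem 3 shows. The exact class of systems for plain bounds below the Nyquist limit remains open, as does an extension to nonlinear dynamics.
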